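\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Re{\operatorname{Re}}

\begin{document}
\title{Identification of Finite Dimensional L\'evy Systems\\ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Returns with memory can be modelled by passing the increments of a L\'evy
process through a finite dimensional linear system. Gerencs\'er and M\'anfay
identified such systems by an empirical characteristic function (ECF) method,
with an error of order $N^{-1/2}$. We determine the best possible order
$\delta_N$ for every self-decomposable noise of finite variance, a class that
contains the variance gamma, CGMY and normal inverse Gaussian models. It is an
explicit functional of the modulus of the characteristic function, and it can be
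smaller than $N^{-1/2}$ by any power of $N$. We construct a single multiscale ECF
estimator that uses no knowledge of the noise and whose error is of order
$\delta_N$ in every moment. No estimator has a better rate, even if the noise
law is known. The main step is a martingale representation of the error that is
uniform over frequency bands, up to the highest band that still carries
information.
\end{abstract}

\section{Introduction}

Price models built on L\'evy processes reproduce two features of returns that
Brownian motion misses: heavy tails and a sharp central peak. In their basic
form they make successive returns independent. Gerencs\'er and M\'anfay
\cite{GM1} introduced memory by taking the log-returns to be the output
\[
y_n=A(\theta^*)e_n
\]
of a stable finite dimensional linear system driven by the increments $e_n$ of a
L\'evy process. They called this a L\'evy system.

The noise of such a system is usually specified by its characteristic function
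(c.f.), so they estimated $\theta^*$ by adapting the ECF method \cite{FM}. Their
main theorem writes the error as a normalized sum of order $N^{-1/2}$ plus a
remainder whose moments, up to some order, are $O(N^{-1})$. It assumes a
parametric noise model, zero mean, moments of high order and a fixed finite set
of frequencies. In \cite{GM2} they modified the method so that its covariance
approaches the Cram\'er--Rao bound. Section 8 of \cite{GM1} asks how much an
ECF method can achieve in identifying the dynamics.

We answer this question, at the level of rates, for self-decomposable noise. A
sharp peak of the noise density carries information at high frequencies, which a
fixed set of frequencies cannot use. We prove the following.
\begin{itemize}
\item The error representation has a version for frequency bands that move to
infinity with $N$. Its remainder is controlled in all moments, uniformly in the
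band (Theorem \ref{th:rep}).
\item A weighted mean of the band estimators has an error of order $\delta_N$,
defined in \eqref{eq:rate}, in all moments. This order cannot be improved
(Theorem \ref{th:main}).
\end{itemize}
The noise needs only a finite variance. Its mean is arbitrary, and the estimator
is not told its law, the position of its peak or the order of the peak. For
example, take variance gamma (VG) noise with variance rate $\nu$, sampled at
intervals $\tau=\nu/4$. Then the error is of order $N^{-2}$ instead of
$N^{-1/2}$. Earlier work on faster rates is discussed in Section
\ref{sec:problems}.

\section{Self-decomposable L\'evy processes in finance}\label{sec:levy}

Let $Z$ be a L\'evy process and $e_n=Z_{n\tau}-Z_{(n-1)\tau}$. We write $e$ for a
generic increment, $\varphi$ for its c.f.\ and $a(u)=|\varphi(u)|$. The noise is
\emph{self-decomposable} if the L\'evy measure of $e$ has the form
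$k(x)\,dx/|x|$, where $k$ is nondecreasing on $(-\infty,0)$ and nonincreasing on
$(0,\infty)$. A Gaussian component is allowed. A nondegenerate law of this kind
has a unimodal density $f$ \cite[Theorems 27.13 and 53.1]{Sato}. Put
\[
\beta=k(0-)+k(0+)\in(0,\infty],
\]
with $\beta=\infty$ if there is a Gaussian component. Sato and Yamazato
\cite{SY} showed that $\beta$ governs the smoothness of $f$; see \cite{Trabs} for
its role in calibration. We call the noise \emph{one-sided} if $\beta<\infty$ and
$k$ vanishes on a half-line, and \emph{two-sided} otherwise.

Define
\[
\pi(u)=\begin{cases}a(u)&\text{(one-sided)},\\[2pt]
u^{-1}\int_0^u a(v)\,dv&\text{(two-sided)},\end{cases}
\qquad b(u)=\frac{a(u)^2}{\pi(u)},\qquad I(U)=\int_0^U u\,b(u)\,du .
\]
It will turn out that $Nb(u)$ is the signal-to-noise ratio of the band of
frequencies near $u$. The rate of identification is
\begin{equation}\label{eq:rate}
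\delta_N=\big(N\,I(U_N)\big)^{-1/2},\qquad U_N=\inf\{u>0:\ Nb(u)\le1\}.
\end{equation}

If $\beta<\infty$, the process has finite variation. Let $m^*$ be the drift of
$e$ and $\varphi_0(u)=e^{-ium^*}\varphi(u)$. The next lemma collects facts of a
classical type, cf.\ \cite{SY}. It is proved in the Appendix.

\begin{lemma}\label{lem:sd}
Let $\beta<\infty$.
\begin{enumerate}
\item[(i)] The function $a$ is nonincreasing, $a(u)\ge cu^{-\beta}$ for $u\ge1$,
and $\varphi_0(Uv)/\varphi_0(U)\to v^{-\beta}$ as $U\to\infty$, locally uniformly
in $v>0$.
\item[(ii)] $\P(|e-m^*|\le1/u)\asymp\pi(u)$ for $u\ge1$.
\item[(iii)] For large $u$ we have $f(m^*+x)\ge cu\pi(u)$. This holds for
$|x|\le1/u$ in the two-sided case, and for $1/(2u)\le|x|\le1/u$, on the side of
the jumps, in the one-sided case.
\end{enumerate}
\end{lemma}

Thus $b\le a\le\pi\le1$. By Karamata's theorem, $\pi$ is regularly varying, with
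index $-\beta$ in the one-sided case and $-\min(\beta,1)$ in the two-sided case.
Hence $b$ is regularly varying with index $-\gamma$, where
\[
\gamma=\begin{cases}\beta&\text{if the noise is one-sided or }\beta\le1,\\
2\beta-1&\text{otherwise.}\end{cases}
\]
If $\beta=\infty$, then $a$ decays faster than every power, and we put
$\gamma=\infty$. Regular variation for $\gamma<2$, and the bound
$a(u)\ge cu^{-\beta}$ for $\gamma=2$, give
\begin{equation}\label{eq:blow}
b(u)\ge cu^{-2}\qquad(u\ge1,\ \gamma\le2).
\end{equation}

CGMY noise with $Y>0$ and normal inverse Gaussian noise have $\beta=\infty$. VG
noise is two-sided, with $\beta=2\tau/\nu$ and $a(u)\asymp u^{-\beta}$. Formula
\eqref{eq:rate} gives the following rates for it.
\begin{center}
\begin{tabular}{c|ccccc}
$\beta$&$(0,1)$&$1$&$(1,3/2)$&$3/2$&$(3/2,\infty)$\\ \hline
$\delta_N\asymp$&$N^{-1/\beta}$&$N^{-1}\log N$&$N^{-1/(2\beta-1)}$&
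$(N\log N)^{-1/2}$&$N^{-1/2}$
\end{tabular}
\end{center}
Gamma noise of shape $\beta$ is one-sided. Its rate is $N^{-1/\beta}$,
$(N\log N)^{-1/2}$ or $N^{-1/2}$ according as $\beta<2$, $\beta=2$ or $\beta>2$.

\section{Discrete time L\'evy systems}

The observed process is the stationary solution of
\[
X_{n+1}=H(\theta^*)X_n+K(\theta^*)e_n,\qquad y_n=L(\theta^*)X_n+e_n ,
\]
and $A(\theta)$ denotes the transfer function. Let $D\subset\R^p$ be compact and
convex, and let $\theta^*$ lie in a compact set $D^*\subset\operatorname{int}D$.

\medskip\noindent\textbf{Condition 1} $0<\operatorname{Var}e<\infty$.

\medskip\noindent\textbf{Condition 2} The matrices $H,K,L$ are $C^3$ functions
near $D$, and $H$ and $H-KL$ are stable on $D$.

\medskip\noindent\textbf{Condition 3} The map $\theta\mapsto A(\theta)$ is
one-to-one on $D$. At each point of $D$ its partial derivatives are linearly
independent and $(H,K)$ is controllable.

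\medskip
These conditions are in force throughout. Controllability is used only for the
lower bound.

Fix $\alpha<1$ larger than the spectral radii of $H$ and $H-KL$ on $D$. The
impulse responses of $A^{\pm1}(\theta)$ and of their first three derivatives are
then $O(\alpha^i)$, uniformly on $D$. Put
\[
\varepsilon_n(\theta)=A^{-1}(\theta)y_n,\qquad
G_n=1+\sum_{i\ge1}\alpha^i|y_{n-i}|,\qquad \omega_n=G_n^{-5}.
\]
Then $\varepsilon_n(\theta)=e_n+d_n(\theta)$, where $d_n(\theta)$ is predictable
with respect to the filtration $(\mathcal F_n)$ of the noise and
$d_n(\theta^*)=0$. The first three derivatives of $d_n$ are bounded by $CG_n$. Let
$\psi_n$ be its gradient at $\theta^*$, and set
\[
\omega^\circ=\E\omega_n,\qquad \psi^\circ=\E[\omega_n\psi_n]/\omega^\circ,\qquad
R=\E\big[\omega_n(\psi_n-\psi^\circ)(\psi_n-\psi^\circ)^\top\big].
\]
For $v\ne0$, Condition 3 shows that $v^\top\psi_n$ is a nontrivial linear form in
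the past noise. It is therefore not constant, and $R>0$. Weights like $\omega_n$
were used by Ling \cite{Ling} to remove moment conditions.

We write $X=O_M(x)$ if $\E^{1/r}|X|^r\le C_rx$ for \emph{every} $r\ge1$ and all
large $N$. Constants may depend on the noise law. They do not depend on $N$, on
the band index $j$ introduced below, or on $\theta^*\in D^*$. An event is
\emph{negligible} if its probability is $O(N^{-s})$ for every $s$.

\section{Three identification problems}\label{sec:problems}

The exponent $\gamma$ splits the problem into three.

\textit{Regular noise, $\gamma>2$.} Here $I(\infty)<\infty$ and
$\delta_N\asymp N^{-1/2}$. This is the setting for the efficiency results of
\cite{GM2}. When the Fisher information is finite, the efficient covariance can
be attained without knowing the noise law \cite{Kreiss,DKW}. We claim nothing new
about that covariance.

\textit{Singular noise, $\gamma<2$.} Here
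$\delta_N\asymp1/U_N=N^{-1/\gamma+o(1)}$. For the location of an i.i.d.\ sample
with a known density, rates of this kind go back to Ibragimov and Has'minskii
\cite{IH}. Podg\'orski and Wallin \cite{PW} treat unbounded densities, such as VG
densities, by a leave-one-out likelihood. For time series with positive
innovations, linear programming estimators use the endpoint of the support to
beat $N^{-1/2}$ \cite{FR,FKR}. Two-sided noise has no such endpoint.

For an unknown symmetric law of infinite Fisher information, Stone's location
estimator \cite{Stone} has error $o_P(N^{-1/2})$, with no rate given. The closest
results on adaptive rates are those of Compton and Valiant \cite{CV} for
location, and of Compton and Schramm \cite{CS} for regression with i.i.d.\
regressors. They cover finite mixtures of symmetric log-concave laws. Their bounds
hold in finite samples, and they are optimal up to logarithmic factors. Our
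result is asymptotic, for each fixed law. It loses no logarithm, it allows skewed
and unbounded densities, and it allows dependent data with a moving average part.

\textit{Critical noise, $\gamma=2$.} By \eqref{eq:blow},
$\delta_N=O((N\log N)^{-1/2})$. This rate appears in \cite{Wood} for a known
truncated density. No single band attains $\delta_N$ here, so the bands have to
be pooled.

The estimator below is not told which of the three problems it faces.

\section{Multiscale ECF method}\label{sec:method}

We observe $y_n$ for $-n_0<n\le N$, where $n_0=\lceil\log^2N\rceil$. In computing
$\varepsilon_n(\theta)$ and $\omega_n$, earlier outputs are replaced by zero. Sums
over $n$ run from $1$ to $N$. The weighted ECF of the residuals is
\[
\hat\varphi_N(u,\theta)=\frac1N\sum_n\omega_ne^{iu\varepsilon_n(\theta)}.
\]
Fix a smooth function $w\ge0$, $w\not\equiv0$, supported in $[1,2]$, and let
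$\kappa(x)=\int w(v)e^{ivx}dv$. For $\rho=(\theta,m)$ define
\begin{align*}
B_j(\rho)&=\int w(v)e^{-i2^jvm}\hat\varphi_N(2^jv,\theta)\,dv
=\frac1N\sum_n\omega_n\kappa\big(2^j(\varepsilon_n(\theta)-m)\big),\\
\Pi_j(\rho)&=8^{-j}+\frac1N\sum_n\omega_n
\big|\kappa\big(2^j(\varepsilon_n(\theta)-m)\big)\big|^2 .
\end{align*}
Maximizing $|B_j|$ is the same as minimizing
\[
\sum_n\omega_n\int w(2^{-j}u)\,
\big|e^{iu\varepsilon_n(\theta)}-ce^{ium}\big|^2du
\]
over $\rho$ and $c\in\mathbb C$. This is a weighted form of the cost function of
\cite{GM1} on the band $[2^j,2^{j+1}]$, with the model c.f.\ replaced by
$ce^{ium}$. All maximizers below are chosen measurably.

\textit{Step 1.} Let $\tilde\theta_N$ maximize
$\int_1^2|\hat\varphi_N(u,\theta)|^2du$ over $D$.

\textit{Step 2.} Let $j_0=\lceil\log_2\log N\rceil$ and
$\hat\rho_{j_0}=(\tilde\theta_N,\tilde m)$, where $\tilde m$ maximizes
$|B_{j_0}(\tilde\theta_N,\cdot)|$ over $\R$. For $j>j_0$, let
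$\hat\rho_j=(\hat\theta_{N,j},\hat m_j)$ maximize $|B_j|$ over
\[
\{\rho\in D\times\R:\ |\rho-\hat\rho_{j-1}|\le2^{-j}\}.
\]

\textit{Step 3.} Put $\hat b_j=|B_j(\hat\rho_j)|^2/\Pi_j(\hat\rho_j)<1$ and
$\hat\gamma=-j_0^{-1}\log_2\hat b_{j_0}$. If $\hat\gamma>2+j_0^{-1/2}$, set
$\hat\theta_N=\tilde\theta_N$. Otherwise let
\[
\hat S_j=N\min_{j_0<i\le j}\hat b_i,\qquad
\hat J=\min_{j>j_0}\Big(j+\big\lceil(2/\hat\gamma)\log_2^+\hat S_j\big\rceil\Big),
\]
and
\begin{equation}\label{eq:pool}
\hat\theta_N=\sum_{j_0<j\le\hat J}4^j\hat S_j\,\hat\theta_{N,j}\Big/
\sum_{j_0<j\le\hat J}4^j\hat S_j .
\end{equation}
If the denominator vanishes, set $\hat\theta_N=\tilde\theta_N$. Only the bands
$j\le\hat J$ have to be computed.

Following the maxima of a wavelet transform through the scales is a familiar way
to locate a singularity \cite{MH}. In Step 2 the system parameter is followed
along with the singularity. The steps are summable, so the bands that carry no
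information cannot destroy the accuracy already reached.

\begin{theorem}\label{th:main}
Assume Conditions 1--3, and let the noise be self-decomposable.
\begin{enumerate}
\item[(a)] $\hat\theta_N-\theta^*=O_M(\delta_N)$.
\item[(b)] For each $\theta^*\in D^*$ there is $c>0$ with the following
property. If $|\theta_N-\theta^*|=2c\delta_N$, then every estimator
$\check\theta_N$, even one that depends on the noise law, satisfies
\[
\liminf_{N\to\infty}\ \max_{\theta\in\{\theta^*,\theta_N\}}
\P_\theta\big(|\check\theta_N-\theta|\ge c\delta_N\big)\ge\tfrac14 .
\]
\end{enumerate}
\end{theorem}

So if $D^*$ has an interior point, the minimax $L^r$ error over $D^*$ is of exact
order $\delta_N$ for every $r\ge1$, whether or not the noise law is known. Part
(a) is proved in Sections \ref{sec:analysis} and \ref{sec:pool}, and part (b) in
Section \ref{sec:eff}.

\section{Analysis}\label{sec:analysis}

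Write $a_j,\pi_j,b_j$ for the values of $a,\pi,b$ at $2^j$, and let
\[
S_j=Nb_j,\qquad J=\lfloor\log_2U_N\rfloor .
\]
If $\beta<\infty$, then $J\asymp\log N$, $S_j\ge1$ for $j\le J$, and
$S_J\asymp1$. Potter's bounds give
\begin{equation}\label{eq:potter}
c\,2^{0.9\gamma(j-i)}\le S_i/S_j\le C\,2^{1.1\gamma(j-i)}\qquad(0\le i\le j).
\end{equation}
The next theorem is the counterpart of the error representation in \cite{GM1}.

\begin{theorem}\label{th:rep}
Let the noise be self-decomposable with $\beta<3$. There are deterministic real
functions $g_j$ with $\E g_j(e)=0$, $\E g_j'(e)=1$ and
\begin{equation}\label{eq:gbound}
|g_j(x)|\le C\,2^{-j}a_j^{-1}\big(1+2^j|x-m^*|\big)^{-4},
\end{equation}
such that, uniformly in $j_0<j\le J$,
\[
\hat\theta_{N,j}-\theta^*=M_j+O_M\big(2^{-j}S_j^{-1}\big),\qquad
M_j=-R^{-1}\frac1N\sum_n\omega_n(\psi_n-\psi^\circ)\,g_j(e_n).
\]
Moreover, $M_j=O_M(2^{-j}S_j^{-1/2})$.
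\end{theorem}

For the lowest bands the two terms are of order $N^{-1/2}$ and $N^{-1}$, up to
logarithms. For $j=J$ both are of order $1/U_N$. The proof needs three lemmas.
The standard tools (T1)--(T4) that they use are stated in the Appendix.

Two reductions apply throughout. First, our estimators are bounded, and all
claimed rates are at least a fixed negative power of $N$. So negligible events
may be ignored.

Second, the summands of our statistics, and their parameter derivatives, are
bounded functions of the data and are Lipschitz in the norm
$\sum_{i\ge0}\alpha^i|y_{n-i}|$. In the bands we analyse, the bounds and the
Lipschitz constants are at most $N^C$. Replacing the unobserved outputs by zero
therefore changes the statistics by at most
$N^C\min(1,\alpha^{n_0}G_{1-n_0})$, uniformly in the parameters. This is
$O_M(N^{-s})$ for every $s$. We absorb it in the remainders and calculate with the
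stationary processes.

\begin{lemma}\label{lem:first}
For every L\'evy noise satisfying Condition 1 we have
$\tilde\theta_N-\theta^*=O_M(N^{-1/2})$ and
\begin{equation}\label{eq:init}
\sup_m\Big|B_{j_0}(\tilde\theta_N,m)-\omega^\circ\!\int
w(v)e^{-i2^{j_0}vm}\varphi(2^{j_0}v)\,dv\Big|=O_M(N^{-1/2}\log^3N).
\end{equation}
\end{lemma}

\begin{proof}
The mean of $\hat\varphi_N(u,\theta)$ is
$\varphi(u)\E[\omega_ne^{iud_n(\theta)}]$. By (T3) and (T4), the deviation from
this mean is $O_M((1+|u|)^3N^{-1/2})$ in $C^1(D)$. Hence the criterion of Step 1
is within $O_M(N^{-1/2})$, in $C^1(D)$, of
\[
\mathcal E(\theta)=\int_1^2a(u)^2\big|\E[\omega_ne^{iud_n(\theta)}]\big|^2du .
\]
An infinitely divisible c.f.\ has no zeros. If $(\omega',d')$ is an independent
copy of $(\omega,d)=(\omega_n,d_n(\theta))$, then
\begin{align*}
\mathcal E(\theta^*)-\mathcal E(\theta)
&=\int_1^2a(u)^2\,\E\big[\omega\omega'(1-\cos u(d-d'))\big]du\\
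&\ge c\,\E\big[\omega\omega'\min(1,(d-d')^2)\big].
\end{align*}
Write $\theta=\theta^*+tv$ with $|v|=1$. The variable $d_n(\theta)/t$, which we
define as $v^\top\psi_n$ at $t=0$, is continuous in $(\theta^*,t,v)$. By Condition
3 it is never constant. Compactness gives
$\mathcal E(\theta^*)-\mathcal E(\theta)\ge c|\theta-\theta^*|^2$. Comparing the
criterion at $\tilde\theta_N$ and at $\theta^*$, we get
\[
c|\tilde\theta_N-\theta^*|^2\le O_M(N^{-1/2})\,|\tilde\theta_N-\theta^*| .
\]
This proves the first claim. It follows that
$\hat\varphi_N(u,\tilde\theta_N)=\omega^\circ\varphi(u)+O_M((1+|u|)^3N^{-1/2})$.
Integrating over the band gives \eqref{eq:init}.
\end{proof}

For the rest of this section the noise is self-decomposable with $\beta<3$. Let
$\rho^*=(\theta^*,m^*)$. In band $j$ we use the local coordinate
$z=(t,s)=2^j(\rho-\rho^*)$, and $\hat z_j$ is the coordinate of $\hat\rho_j$. Norms
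of functions of $z$ refer to the ball $|z|\le2$. Put
\[
F_j(z)=\frac{B_j(\rho^*+2^{-j}z)}{\varphi_0(2^j)},\qquad
P_j(z)=\frac{\Pi_j(\rho^*+2^{-j}z)}{\pi_j},\qquad
d_{jn}(t)=2^jd_n(\theta^*+2^{-j}t).
\]
Let $\Gamma_j$ and $\Lambda_j$ be the stationary means of $F_j$ and $P_j$.
Conditioning on the past gives
\begin{equation}\label{eq:Gamma}
\Gamma_j(z)=\E\big[\omega_nq_j(d_{jn}(t)-s)\big],\qquad
q_j(x)=\int w(v)\frac{\varphi_0(2^jv)}{\varphi_0(2^j)}e^{ivx}dv .
\end{equation}
By Lemma \ref{lem:sd}(i), $q_j$ converges to
$q(x)=\int w(v)v^{-\beta}e^{ivx}dv$, uniformly on $\R$ and with all derivatives.
Define
\[
\Gamma(z)=\E\big[\omega_nq(t^\top\psi_n-s)\big],\qquad
\zeta_j=\|F_j-\Gamma_j\|_{C^2}+\|P_j-\Lambda_j\|_{C^0},\qquad
\xi_j=\max_{j_0\le i\le j}\zeta_i .
\]

\begin{lemma}\label{lem:fluct}
The functions $\Gamma_j$ are bounded in $C^3$ and converge to $\Gamma$ in $C^2$.
The functions $\Lambda_j$ are bounded in $C^1$, and $\Lambda_j(0)\ge c$. For
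$j_0\le j\le J$ we have $\xi_j=O_M(S_j^{-1/2})$.
\end{lemma}

\begin{proof}
We have $\|d_{jn}\|_{C^3}\le CG_n$ and
$\|d_{jn}-t^\top\psi_n\|_{C^2}\le C2^{-j}G_n$. With \eqref{eq:Gamma} this proves
the claims about $\Gamma_j$.

The index of $\pi$ exceeds $-3$. So Lemma \ref{lem:sd}(ii) and (T1) give
$8^{-j}\le C\pi_j$ and $\P(|e-m^*|\le x2^{-j})\le Cx^3\pi_j$ for $x\ge1$. Summing
over dyadic shells, we obtain
\begin{equation}\label{eq:shell}
\E\big(1+2^j|e-m^*|/x\big)^{-4}\le Cx^3\pi_j\qquad(x\ge1).
\end{equation}
Since $\kappa$ is a Schwartz function, it follows that
$h_j(x)=\pi_j^{-1}\E|\kappa(2^j(e-m^*)+x)|^2$ and its first two derivatives are
bounded by $C(1+|x|)^3$. Also $h_j(0)\ge c$, by Lemma \ref{lem:sd}(ii) and
$\kappa(0)>0$. The claims about
$\Lambda_j(z)=8^{-j}/\pi_j+\E[\omega_nh_j(d_{jn}(t)-s)]$ follow.

To bound $\zeta_j$, split each summand of $B_j$ and $\Pi_j$ into a martingale
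difference and its conditional mean given $\mathcal F_{n-1}$. The summands and
their $z$-derivatives up to order three are bounded by
\[
CG_n^{-2}\big(1+2^j|e_n-m^*|/G_n\big)^{-4}.
\]
So they are bounded by a constant and, by \eqref{eq:shell}, their conditional
second moments are at most $C\pi_j$. As $N\pi_j\ge S_j\ge1$, (T2) and (T3) show
that the martingale parts of $B_j$ and $\Pi_j$ are $O_M((\pi_j/N)^{1/2})$ in
$C^2$. After division by $a_j$ and $\pi_j$ respectively, both are
$O_M(S_j^{-1/2})$.

The normalized conditional means are $\omega_nq_j(d_{jn}(t)-s)$ and
$\omega_nh_j(d_{jn}(t)-s)$. Because of the factor $G_n^{-5}$, they satisfy the
hypothesis of (T4) uniformly in $j$ and $z$. So do three $z$-derivatives of the
first and one of the second. By (T3) and (T4) they contribute $O_M(N^{-1/2})$.
Hence $\zeta_j=O_M(S_j^{-1/2})$. Summing over $i\le j$ with \eqref{eq:potter}
gives the bound for $\xi_j$.
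\end{proof}

The ratio $\Gamma(z)/\Gamma(0)$ is the c.f.\ of the random vector
$\upsilon\cdot(\psi,-1)$. Here $\upsilon$ has density proportional to
$w(v)v^{-\beta}$, and $\psi$ is independent of $\upsilon$ and has the law of
$\psi_n$ weighted by $\omega_n/\omega^\circ$. If $z\neq0$, then
$t^\top\psi-s\ne0$ with positive probability, so $\upsilon(t^\top\psi-s)$ has an
absolutely continuous component. Consequently $|\Gamma(z)|<\Gamma(0)$ for
$z\ne0$, and the Hessian of $|\Gamma|^2$ at $0$ is negative definite.

By Lemma \ref{lem:fluct} and the compactness of $D^*$, we can therefore fix
$\epsilon\in(0,1/8)$ and then $c_0>0$ such that, for large $N$, the inequality
$\zeta_j\le c_0$ implies
\begin{equation}\label{eq:good}
\begin{aligned}
&|F_j(z)|<|F_j(0)|&&\text{for }\epsilon\le|z|\le2,\\
&\nabla^2|F_j|^2(z)\le-c_0\,\mathrm{Id},\quad |F_j(z)|\asymp P_j(z)\asymp1
&&\text{for }|z|\le\epsilon .
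\end{aligned}
\end{equation}
The same statements hold for $\Gamma_j$ and $\Lambda_j$. Let
\[
\Omega_N=\{|\hat z_{j_0}|<\epsilon,\ \xi_{j_0+1}\le c_0\},
\]
and on $\Omega_N$ let $T$ be the largest $j\le J$ with $\xi_j\le c_0$.

\begin{lemma}\label{lem:track}
The complement of $\Omega_N$ is negligible. On $\Omega_N$ the following hold.
\begin{enumerate}
\item[(i)] If $j_0<j\le T$, then $|\hat z_j|<\epsilon$ and
$\nabla|F_j|^2(\hat z_j)=0$.
\item[(ii)] If $j_0\le i\le T$ and $j\ge i$, then
$|\hat\rho_j-\rho^*|\le2^{1-i}$.
\item[(iii)] If $j\le J$, then $2^{j-T}\mathbf 1_{\{T<j\}}=O_M(S_j^{-1})$. In
particular, $2^{J-T}=O_M(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide \eqref{eq:init} by $a_{j_0}\ge c\log^{-3}N$. Outside a negligible event,
$2^{j_0}(\tilde m-m^*)$ then maximizes a function of $s$ that is uniformly within
$o(1)$ of $\omega^\circ|q(-s)|$. The function $|q|$ has its only global maximum at
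$0$ and vanishes at infinity. With Lemma \ref{lem:first} this gives
$|\hat z_{j_0}|<\epsilon$ outside a negligible event. Since
$S_{j_0+1}\ge N^{1/2}$, the event $\xi_{j_0+1}>c_0$ is also negligible.

Suppose that $|\hat z_{j-1}|<\epsilon$ and $j\le T$. In the coordinates of band
$j$, the search region is a unit ball whose centre has norm less than $2\epsilon$.
It lies in $\{|z|\le2\}$ and contains $\{|z|\le\epsilon\}$ in its interior. The
constraint $\theta\in D$ is inactive for large $N$. By \eqref{eq:good} the
maximizer satisfies $|\hat z_j|<\epsilon$, so it is a stationary point. This
proves (i) by induction.

For (ii), the steps after band $i$ have total length at most $2^{-i}$.

By Lemma \ref{lem:fluct}, $\P(T<i)\le\P(\xi_i>c_0)\le C_\lambda S_i^{-\lambda}$
for every $\lambda$. So the $L^r$ norm in (iii) is at most
$C\sum_{i\le j}2^{j-i}S_i^{-\lambda/r}$. For large $\lambda$ this is
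$O(S_j^{-1})$, by \eqref{eq:potter}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rep}]
Let $x_j$ maximize $|q_j|$ over $\R$. Then $x_j\to0$. Put $z_j=(0,-x_j)$. Since
$d_{jn}(0)=0$, formula \eqref{eq:Gamma} gives
\[
|\Gamma_j(z)|\le\omega^\circ|q_j(x_j)|=|\Gamma_j(z_j)| .
\]
Thus $z_j$ maximizes $|\Gamma_j|$, and its $t$-component is exactly zero. This is
why the band estimators have no smoothing bias. Below, $q_j,q_j',q_j''$ are
evaluated at $x_j$. We have $\Re(\bar q_jq_j')=0$ and
$\Re(\bar q_jq_j'')\to q(0)q''(0)<0$. Define
\[
g_j(x)=\frac{\Re\big[\bar q_j\,\kappa'(2^j(x-m^*)+x_j)/\varphi_0(2^j)\big]}
{2^j\,\Re(\bar q_jq_j'')}.
\]
Then $\E g_j(e)=0$ and $\E g_j'(e)=1$, and \eqref{eq:gbound} holds. By
\eqref{eq:shell}, $\E g_j(e)^2\le C4^{-j}b_j^{-1}$. The vector
$\omega_n(\psi_n-\psi^\circ)$ is bounded and predictable, and $Na_j\ge S_j\ge1$.
So (T2) gives $M_j=O_M(2^{-j}S_j^{-1/2})$.

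Suppose that $j\le T$, and put $\Phi=|F_j|^2$ and $\Phi_0=|\Gamma_j|^2$. Then
$\|\Phi-\Phi_0\|_{C^2}\le C\zeta_j$ and
$\nabla\Phi(\hat z_j)=\nabla\Phi_0(z_j)=0$. The concavity in \eqref{eq:good} gives
\begin{equation}\label{eq:close}
|\hat z_j-z_j|\le C\zeta_j .
\end{equation}
As $\Phi_0$ is bounded in $C^3$, Taylor's formula now gives
\begin{equation}\label{eq:taylor}
\nabla\Phi(z_j)+\nabla^2\Phi_0(z_j)(\hat z_j-z_j)=O(\zeta_j^2).
\end{equation}
To eliminate $s$, use the operator $\mathcal D=\partial_t+\psi^\circ\partial_s$.
From \eqref{eq:Gamma} and $\E[\omega_n(\psi_n-\psi^\circ)]=0$ we find, at $z_j$,
\[
\mathcal D\Gamma_j=0,\qquad\partial_s\mathcal D\Gamma_j=0,\qquad
\partial_t\mathcal D\Gamma_j=q_j''R+q_j'\,\E[\omega_n\partial_t^2d_{jn}(0)].
\]
The last expectation is a real matrix, and $\Re(\bar q_jq_j')=0$. Hence, at $z_j$,
\begin{gather*}
\partial_s\mathcal D\Phi_0=0,\qquad
\partial_t\mathcal D\Phi_0=2\omega^\circ\Re(\bar q_jq_j'')R,\\
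\mathcal D\Phi=2\omega^\circ\Re(\bar q_j\,\mathcal DF_j)+O(\zeta_j^2).
\end{gather*}
Also
\[
\mathcal DF_j(z_j)=\frac1{N\varphi_0(2^j)}\sum_n\omega_n(\psi_n-\psi^\circ)\,
\kappa'\big(2^j(e_n-m^*)+x_j\big).
\]
Multiply \eqref{eq:taylor} on the left by the matrix $(\mathrm{Id},\psi^\circ)$
and substitute these formulas. The result is
$\hat\theta_{N,j}-\theta^*=M_j+O(2^{-j}\zeta_j^2)$, and
$\zeta_j^2=O_M(S_j^{-1})$.

On $\{T<j\}$ both $\hat\theta_{N,j}-\theta^*$ and $M_j$ are
$O_M(2^{-j}S_j^{-1})$. For the first this follows from Lemma
\ref{lem:track}(ii) and (iii). For the second it follows from (iii) and
H\"older's inequality.
\end{proof}

The representation also gives the asymptotic covariance.

\begin{corollary}
Under the assumptions of Theorem \ref{th:rep}, let $j=j(N)\in(j_0,J]$ satisfy
$S_j\to\infty$. Then $\sigma_{N,j}^2=N^{-1}\E g_j(e)^2\asymp4^{-j}S_j^{-1}$, and
$(\hat\theta_{N,j}-\theta^*)/\sigma_{N,j}$ is asymptotically normal with mean zero
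and covariance
\[
R^{-1}\,\E\big[\omega_n^2(\psi_n-\psi^\circ)(\psi_n-\psi^\circ)^\top\big]\,R^{-1}.
\]
\end{corollary}

\begin{proof}
The upper bound for $\sigma_{N,j}$ was shown above. For the lower bound, note that
$2^ja_jg_j(m^*+2^{-j}x)=\Re[c_j\kappa'(x+x_j)]$ with $|c_j|\asymp1$. For $c\neq0$
the analytic function $\Re[c\kappa']$ vanishes on no interval. So Lemma
\ref{lem:sd}(iii) gives $\E g_j(e)^2\ge c4^{-j}b_j^{-1}$. The increments of
$M_j/\sigma_{N,j}$ are $O((N\pi_j)^{-1/2})=o(1)$, and the sum of their conditional
covariances converges by the ergodic theorem. The martingale central limit
theorem applies, and the remainder is $O_M(\sigma_{N,j}S_j^{-1/2})$.
\end{proof}

For singular noise, Gaussian limits are thus available at rates arbitrarily close
to $\delta_N$.

\section{Combining the band estimators}\label{sec:pool}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
We first show that Step 3 makes the right choice. If $\beta\ge3$, then
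$a(u)\le Cu^{-2.9}$. By \eqref{eq:init} and $\Pi_j\ge8^{-j}$, we have
$\hat b_{j_0}\le C2^{-2.8j_0}$ outside a negligible event. If $\beta<3$, then
$\hat b_{j_0}\asymp b_{j_0}$ on $\Omega_N$, by \eqref{eq:good}, and so
$\hat\gamma=\gamma+o(1)$ there.

Hence, if $\gamma>2$, then $\hat\theta_N=\tilde\theta_N$ outside a negligible
event, and Lemma \ref{lem:first} finishes the proof. If $\gamma\le2$, then
\eqref{eq:blow} gives $\hat\gamma\le2+C/j_0$ on $\Omega_N$, and formula
\eqref{eq:pool} is used. From now on we assume $\gamma\le2$ and work on
$\Omega_N$.

\textit{The weights.} Put $b_j^\circ=b_j|\Gamma_j(z_j)|^2/\Lambda_j(z_j)$ and
$S_j^\circ=N\min_{j_0<i\le j}b_i^\circ$. These numbers are deterministic, and
$S_j^\circ\asymp S_j$ by \eqref{eq:potter}. For $j_0<j\le T$, \eqref{eq:good} and
\eqref{eq:close} give $|\log(\hat b_j/b_j^\circ)|\le C\zeta_j$. Therefore
\begin{equation}\label{eq:weights}
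\hat S_j\asymp S_j,\qquad|\hat S_j-S_j^\circ|\le CS_j\xi_j\qquad(j_0<j\le T).
\end{equation}
Let $W=\sum_{j_0<j\le J}4^jS_j$. Then $W\ge4^J$ and
$W\asymp N(I(2^J)-I(2^{j_0}))$. We claim that $I(2^{j_0})=o(I(2^J))$. For
$\gamma<2$ this holds because $I$ is regularly varying with positive index. For
$\gamma=2$, slow variation gives $I(2^{j_0})=(\log N)^{o(1)}$, while
\eqref{eq:blow} gives $I(2^J)\ge c\log N$. Thus
\begin{equation}\label{eq:W}
W\asymp NI(U_N)=\delta_N^{-2}.
\end{equation}

\textit{The last band.} Let $V=J-T$. By Lemma \ref{lem:track}(iii),
$2^{C(V+1)}=O_M(1)$ for every constant $C$. For $j\le T$, \eqref{eq:potter} and
\eqref{eq:weights} give $j+(2/\hat\gamma)\log_2^+\hat S_j\ge J-C$. Hence
$\hat J\ge T-C$. Taking $j=T$ in the definition of $\hat J$ gives
$\hat J\le T+C(V+1)$. So, with $T'=\min(T,\hat J)>j_0$,
\[
J-T'\le V+C,\qquad\hat J-J\le C(V+1).
\]
The denominator in \eqref{eq:pool} is therefore at least
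\begin{equation}\label{eq:den}
c\sum_{j_0<j\le T'}4^jS_j\ge2^{-C(V+1)}W .
\end{equation}

\textit{The numerator.} We compare
\[
\mathcal N=\sum_{j_0<j\le\hat J}4^j\hat S_j(\hat\theta_{N,j}-\theta^*)
\qquad\text{with}\qquad
\mathcal M=\sum_{j_0<j\le J}4^jS_j^\circ M_j .
\]
On $\{j\le T'\}$ the $j$th terms differ by
\[
4^j(\hat S_j-S_j^\circ)(\hat\theta_{N,j}-\theta^*)
+4^jS_j^\circ(\hat\theta_{N,j}-\theta^*-M_j).
\]
This is $O_M(2^j)$, by \eqref{eq:weights}, Lemma \ref{lem:fluct} and Theorem
\ref{th:rep}. For $j>T'$ we have $\hat S_j\le\hat S_{T'}\le2^{C(V+1)}$ and
$|\hat\theta_{N,j}-\theta^*|\le2^{1-T'}$. So these terms of $\mathcal N$ add up to
at most $2^J2^{C(V+1)}$. On $\{j>T'\}$ we also have $S_j\le2^{C(V+1)}$, so the
$j$th term of $\mathcal M$ is $O_M(2^j)$ there. Altogether,
$\mathcal N-\mathcal M=O_M(2^J)$.

The sum $\mathcal M$ has the same form as $M_j$, with $g_j$ replaced by
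$g=\sum_j4^jS_j^\circ g_j$. The functions $g_j$ are almost orthogonal. Indeed, put
$s_j=2^{-j}b_j^{-1/2}$. For $i\le j$, \eqref{eq:gbound} and \eqref{eq:shell} give
\begin{equation}\label{eq:orth}
\E|g_i(e)g_j(e)|\le\frac{C\pi_j}{2^{i+j}a_ia_j}
=Cs_is_j(\pi_j/\pi_i)^{1/2}\le Cs_is_j2^{-c(j-i)}.
\end{equation}
Hence $\E g(e)^2\le C\sum_j(4^jS_js_j)^2=CNW$. Moreover,
$\|g\|_\infty\le CN\sum_j2^ja_j/\pi_j\le CN2^J$. By (T2),
$\mathcal M=O_M(W^{1/2}+2^J)$. Since $2^J\le W^{1/2}$, we conclude that
$\mathcal N=O_M(W^{1/2})$. Now \eqref{eq:den} and \eqref{eq:W} give
$\hat\theta_N-\theta^*=O_M(\delta_N)$.
\end{proof}

In \cite{GM1} the noise parameters are estimated as well. For singular or critical
noise, not knowing the dynamics costs nothing in that task, whatever the mean of
the noise.

\begin{corollary}
Let $\gamma\le2$ and $\varphi=\varphi(\cdot,\eta^*)$, where $\eta^*$ is interior to
a compact parameter set. Suppose that $\phi(\eta)=(\varphi(u_l,\eta))_{l\le l_0}$
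is $C^2$ and one-to-one, with injective derivative at $\eta^*$. Let $\hat\eta_N$
minimize a fixed Euclidean distance between $\phi(\eta)$ and
$(N^{-1}\sum_ne^{iu_l\varepsilon_n(\hat\theta_N)})_{l\le l_0}$. Let $\eta_N^\circ$
be defined in the same way from the true noise $e_n$. Then
$\hat\eta_N-\eta_N^\circ=O_P(\delta_N)=o_P(N^{-1/2})$.
\end{corollary}

\begin{proof}
The two empirical vectors converge to $\phi(\eta^*)$ and differ by at most
$C|\hat\theta_N-\theta^*|N^{-1}\sum_nG_n$. By the implicit function theorem, the
minimizer is a $C^1$ function of the empirical vector near $\phi(\eta^*)$.
\end{proof}

\section{Efficiency of the multiscale ECF method}\label{sec:eff}

The lower bound rests on an estimate for the Hellinger distance between shifts of
the noise density,
\[
\mathcal H(\delta)^2=\int\big(\sqrt{f(x+\delta)}-\sqrt{f(x)}\big)^2dx .
\]

\begin{lemma}\label{lem:hell}
For every nondegenerate self-decomposable law and all small $\delta>0$,
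\[
\mathcal H(\delta)^2\le C\delta^2I(1/\delta).
\]
\end{lemma}

\begin{proof}
Convolution does not increase $\mathcal H$, so we may pass to convolution factors.
If $\beta=\infty$, the law has a Gaussian factor or a one-sided factor with
$\beta=3$. If the law is two-sided with $2\le\beta<\infty$, a multiple of $k$ gives
a two-sided factor with $\beta=7/4$. In both situations $I$ is bounded for the law
and for the factor, and the Gaussian case is trivial. It therefore suffices to
treat one-sided laws, and two-sided laws with $\beta<2$.

Choose $\ell$ with $k(\pm\ell)>0$ on each side that has jumps, and replace $k$ by
$k\mathbf 1_{[-\ell,\ell]}$. This removes a compound Poisson factor and changes
$a$, and hence $I$, only by a bounded factor. Take $m^*=0$. Let $\mu$ be the
measure of mass $\beta$ from the proof of Lemma \ref{lem:sd}, now supported in
$[-\ell,\ell]$. The Fourier transform of $xf'(x)$ is $-(u\varphi(u))'$. So
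\eqref{eq:ode} gives, in the sense of distributions,
\begin{equation}\label{eq:fp}
xf'=(\beta-1)f-\mu*f .
\end{equation}
In particular, $f$ is locally absolutely continuous away from $0$. Put
$U=1/\delta$. Regular variation gives $b(U)\le C\delta^2I(U)$.

\textit{Case 1: $\beta<1$, or one-sided with $\beta=1$.} By unimodality,
\[
\mathcal H(\delta)^2\le\|f(\cdot+\delta)-f\|_1\le2\sup_x\P(x<e\le x+\delta).
\]
If $\beta<1$, the right side is at most $Ca(U)$, by \eqref{eq:esseen} and (T1). In
the one-sided case with $\beta=1$, \eqref{eq:fp} shows that $f$ decreases away from
$0$, and Lemma \ref{lem:sd}(ii) gives the same bound. In both cases $a\asymp b$.

In the remaining cases we use the Cauchy--Schwarz bound
\begin{equation}\label{eq:split}
\mathcal H(\delta)^2\le\int_{|x|\le2\delta}\big(\sqrt{f(x+\delta)}-\sqrt{f(x)}\big)^2dx
+\frac{\delta^2}4\int_{|x|\ge\delta}\frac{f'^2}f\,dx .
\end{equation}

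\textit{The tails.} We claim that $\int_{|x|>\ell_1}f'^2/f<\infty$ for some
$\ell_1$. Take first a one-sided law with positive jumps and any $\beta$, and let
$x$ exceed the mode by at least $2\ell$. By \eqref{eq:conv} and monotonicity,
$xf(x)\ge cf(x-\ell/2)$. Applying this twice gives $f(x-\ell)\le Cx^2f(x)$. By
\eqref{eq:fp}, $|f'(x)|\le Cxf(x)$, and the claim follows because the variance is
finite. For a two-sided law, write $f(x)=\int_0^\infty f_+(x+y)f_-(y)\,dy$ with
one-sided densities $f_\pm$. The Cauchy--Schwarz inequality gives
$\int_{\ell_1}^\infty f'^2/f\le\int_{\ell_1}^\infty f_+'^2/f_+$. The left tail is
treated in the same way.

\textit{Case 2: one-sided, $\beta>1$.} Let the jumps be positive. The first term in
\eqref{eq:split} is at most $2\P(e\le3\delta)\le Cb(U)$. Since $\varphi$ is
integrable, $f$ is continuous and $f(0)=0$, so the mode $x^*$ is positive. On
$(0,x^*)$, \eqref{eq:fp} gives $0\le xf'\le(\beta-1)f$. By Lemma
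\ref{lem:sd}(ii),
\[
\int_\delta^{x^*}\frac{f'^2}f\le C\int_\delta^{x^*}\frac{f(x)}{x^2}\,dx
\le C+C\sum_{1\le2^i\le U}4^ia(2^i)\le CI(U).
\]
On $[x^*,\ell_1]$, $f'$ is bounded and $f$ is bounded away from zero.

\textit{Case 3: two-sided, $1\le\beta<2$.} By Lemma \ref{lem:sd}(iii) and
Plancherel's theorem, the first term in \eqref{eq:split} is at most
\[
\frac C{U\pi(U)}\Big(\delta^2\int_0^Uu^2a(u)^2du+\int_U^\infty a(u)^2du\Big)
\le C\delta^2I(U)+Cb(U).
\]
Here we used (T1) and the fact that $u\pi(u)$ increases.

For the second term, fix a large $v$. Let $\chi$ be a smooth function equal to $1$
on $[-1,1]$ and to $0$ outside $[-2,2]$. Split the Fourier transform
$-(u\varphi)'$ of $xf'$ with the cutoff $\chi(u/v)$. Since
$|(u\varphi)'|\le Ca$, the high frequency part has squared $L^2$ norm at most
$C\int_v^\infty a^2\le Cva(v)^2$. Integration by parts shows that, for
$|x|\le1/v$, the low frequency part is bounded by
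\[
C\int|u|\,a(u)\,\big|\partial_u\big(\chi(u/v)e^{-iux}\big)\big|\,du
\le\frac Cv\int_0^{2v}ua(u)\,du\le Cva(v).
\]
Thus $\int_{|x|\le1/v}(xf')^2\le Cva(v)^2$, and Lemma \ref{lem:sd}(iii) gives
\[
\int_{1/(2v)\le|x|\le1/v}\frac{f'^2}f\le\frac{Cv^3a(v)^2}{v\pi(v)}=Cv^2b(v).
\]
The sum of these bounds over dyadic $v\le U$ is at most $CI(U)$. The remaining
compact range contributes a constant, because $xf'\in L^2$ and $f$ is bounded
away from zero there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
We first check that $N\delta_N^2I(1/\delta_N)=I(1/\delta_N)/I(U_N)$ is bounded.
This is clear if $\gamma>2$. If $\gamma\le2$, then
\[
I(1/\delta_N)-I(U_N)\le\delta_N^{-2}\sup_{u\ge U_N}b(u)
\le C\delta_N^{-2}/N=CI(U_N).
\]
The function $u^{-2}I(u)$ is regularly varying with negative index. So Lemma
\ref{lem:hell} and (T1) give $\lambda>0$ such that, for $c\in(0,1)$,
\[
\sup_{|x|\le c\delta_N}\mathcal H(x)^2\le Cc^\lambda/N .
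\]
Here and below $C$ does not depend on $c$. As $\mathcal H$ is subadditive,
\begin{equation}\label{eq:hx}
\mathcal H(x)^2\le Cc^\lambda N^{-1}\big(1+x^2/(c\delta_N)^2\big)\qquad(x\in\R).
\end{equation}

Relabel the data as $y_1,\dots,y_{N'}$, where $N'\le2N$, and reveal the state $X_1$
as well. This can only help the estimator. If $l$ is the dimension of the state,
then
\[
X_1=\mathcal C(\theta)(e_0,\dots,e_{1-l})^\top+H(\theta)^lX_{1-l},
\]
where the controllability matrix $\mathcal C(\theta)$ is invertible. Condition on
the noise up to time $-l$, and use the continuity of the action of affine maps on
$L^1$. This shows that the law of $X_1$ is continuous in $\theta$ in total
variation. At a cost of $o(1)$ we may therefore give $X_1$ its $\theta^*$-law under
both hypotheses. Call the resulting joint laws $P$ and $Q$.

Given $X_1$ and the earlier outputs, the density of $y_n$ is a shift of $f$. The
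shifts under $P$ and $Q$ differ by a predictable amount $\Delta_n$, and Conditions
1 and 2 give $\E_P\Delta_n^2\le C(c\delta_N)^2$. By \eqref{eq:hx},
$\E_P\sum_{n\le N'}\mathcal H(\Delta_n)^2\le Cc^\lambda$.

We finish with a stopping argument, cf.\ \cite{KLS}. Let $\sigma$ be the first $n$
with $\sum_{i\le n}\mathcal H(\Delta_i)^2>1/64$. This time is predictable. Let $Q'$
use the transition kernels of $Q$ before $\sigma$, and those of $P$ from $\sigma$
on. The Hellinger affinity of $P$ and $Q'$ is an average of the products
$\prod_{n<\sigma,\,n\le N'}(1-\mathcal H(\Delta_n)^2/2)$, so it is at least
$1-1/128$. Hence $d_{TV}(P,Q')\le1/8$. Moreover,
\[
d_{TV}(Q',Q)\le Q'(\sigma\le N')\le\tfrac18+P(\sigma\le N')
\le\tfrac18+64Cc^\lambda .
\]
For small $c$ we obtain $d_{TV}(P,Q)\le1/2$. The events
$\{|\check\theta_N-\theta^*|<c\delta_N\}$ and
$\{|\check\theta_N-\theta_N|<c\delta_N\}$ are disjoint. So the two error
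probabilities add up to at least $1/2-o(1)$.
\end{proof}

\section{Discussion}

The three problems of Section \ref{sec:problems} are separated by the Fisher
information of $f$. For $\gamma>2$ it is finite, because Lemma \ref{lem:hell} gives
$\mathcal H(\delta)=O(\delta)$. For $\gamma\le2$ it is infinite. Indeed, by
\eqref{eq:blow} and \eqref{eq:orth}, the sum $g=\sum_{j_0<j\le J}g_j$ satisfies
$(\E g'(e))^2/\E g(e)^2\ge c(J-j_0)\to\infty$. Every VG model is therefore outside
the Cram\'er--Rao theory once $\tau\le3\nu/4$.

When $\gamma\le2$, the method also estimates the drift. Lemma
\ref{lem:track}(ii) with $i=T'$ gives $\hat m_{\hat J}-m^*=O_M(1/U_N)$ outside a
negligible event.

Three questions remain open. We have found the optimal order of the error, but
not the optimal constant for singular or critical noise. Our constants depend on
the noise law, and we claim no uniformity over laws. Finally, for L\'evy noise
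that is not self-decomposable we have proved only the $N^{-1/2}$ bound of Lemma
\ref{lem:first}, for the estimator of Step 1.

\section{Appendix}

We use the following standard facts. Here $\|\cdot\|_r$ is the norm of $L^r(\P)$.

\medskip\noindent\textbf{(T1)} \cite[Sections 1.5 and 1.6]{BGT} Let $g$ be
positive, continuous and regularly varying at infinity with index $-\lambda$. For
each $\epsilon>0$ and $1\le u\le v$, Potter's bounds state that
\[
c(v/u)^{-\lambda-\epsilon}\le g(v)/g(u)\le C(v/u)^{-\lambda+\epsilon}.
\]
Karamata's theorem states that $\int_1^Ug\sim Ug(U)/(1-\lambda)$ if $\lambda<1$,
that $\int_1^Ug$ is slowly varying if $\lambda=1$, and that
$\int_U^\infty g\sim Ug(U)/(\lambda-1)$ if $\lambda>1$.

\medskip\noindent\textbf{(T2)} \cite{Burk} For martingale differences $Y_n$ and
$r\ge2$, the norm $\|\sum Y_n\|_r$ is bounded by each of
\[
C_r\Big(\Big\|\sum\E[|Y_n|^2\mid\mathcal F_{n-1}]\Big\|_{r/2}^{1/2}
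+\|\max|Y_n|\|_r\Big)
\qquad\text{and}\qquad C_r\Big(\sum\|Y_n\|_r^2\Big)^{1/2}.
\]

\medskip\noindent\textbf{(T3)} Consider a random $C^{l+1}$ function on a fixed
convex body. If all its derivatives up to order $l+1$ are $O_M(x)$ at each point,
uniformly in the point, then its $C^l$ norm is $O_M(x)$. This follows from the
Sobolev embedding $W^{l+1,r}\subset C^l$, valid when $r$ exceeds the dimension.

\medskip\noindent\textbf{(T4)} Let $\Psi_n=\Psi(y_n,y_{n-1},\dots)$, where $\Psi$
is bounded by $1$ and is $1$-Lipschitz in the norm
$\sum_{i\ge0}\alpha^i|y_{n-i}|$. Then
$N^{-1}\sum_n(\Psi_n-\E\Psi_n)=O_M(N^{-1/2})$.

This is an inequality of the type given in \cite{Ger,Wu}, and it has a short proof.
Replacing $e_{n-l}$ by an independent copy changes $\Psi_n$ by at most
$C(l+1)\alpha^l$ in $L^1$. As $\Psi$ is bounded, the change is at most
$C((l+1)\alpha^l)^{1/r}$ in $L^r$. The same bound holds for
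$\E[\Psi_n\mid\mathcal F_{n-l}]-\E[\Psi_n\mid\mathcal F_{n-l-1}]$. Apply the second
bound in (T2) for each $l$, and sum over $l$.

\begin{proof}[Proof of Lemma \ref{lem:sd}]
Take $m^*=0$. There is a measure $\mu$ on $\R\setminus\{0\}$, of mass $\beta$, such
that almost everywhere $k(x)=\mu((x,\infty))$ for $x>0$ and
$k(x)=\mu((-\infty,x))$ for $x<0$. By the L\'evy--Khintchine formula and Fubini's
theorem,
\begin{equation}\label{eq:ode}
\log\varphi(u)=\int\mu(dy)\int_0^u\frac{e^{ivy}-1}v\,dv,\qquad
u\varphi'(u)=\Big(\int e^{iuy}\mu(dy)-\beta\Big)\varphi(u).
\end{equation}
The second formula shows that $a$ is nonincreasing. The first gives
\[
\log\frac{\varphi(Uv)}{\varphi(U)}=-\beta\log v
+\int\mu(dy)\int_1^v e^{iUty}\,\frac{dt}t .
\]
As $U\to\infty$, the last term tends to zero locally uniformly in $v$, by the
Riemann--Lebesgue lemma and dominated convergence. For $U=1$ and $v\ge1$ its real
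part is bounded below, because $\int_x^{x'}t^{-1}\cos t\,dt$ is bounded below for
$0<x<x'$. This proves (i).

Let the noise be one-sided with positive jumps, and put
$\mathcal L(u)=\E e^{-ue}$. Then
\[
\log\frac{\mathcal L(u)}{a(u)}=\int\mu(dy)\int_0^{uy}\frac{e^{-t}-\cos t}t\,dt
\]
has a finite limit as $u\to\infty$. So $\mathcal L$ is regularly varying with index
$-\beta$. Karamata's Tauberian theorem \cite[Theorem 1.7.1$'$]{BGT} then gives
$\P(e\le1/u)\sim\mathcal L(u)/\Gamma(1+\beta)$, where $\Gamma$ is Euler's function.
This proves (ii). Inverting the identity
$-\mathcal L'(u)=\mathcal L(u)\int_0^\infty e^{-uy}k(y)\,dy$ gives
\begin{equation}\label{eq:conv}
xf(x)=\int_0^xk(y)f(x-y)\,dy\ge k(x)\,\P(e\le x).
\end{equation}
Hence $f(x)\ge ca(1/x)/x$ for small $x>0$, which proves (iii).

In the two-sided case $e=e_+-e_-$, with independent one-sided variables $e_\pm$,
and $a=a_+a_-$. The upper bound in (ii) is Esseen's inequality \cite{Petrov}, which
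holds for every law:
\begin{equation}\label{eq:esseen}
\sup_x\P(|e-x|\le1/u)\le\frac Cu\int_0^ua(v)\,dv .
\end{equation}
Fix a small $\ell$. For $0<x\le1/u\le\ell/2$, apply \eqref{eq:conv} to $e_\pm$ to
get
\[
f(x)\ge\int_{1/u}^\ell f_+(x+y)f_-(y)\,dy
\ge c\int_{1/u}^\ell\frac{a(1/y)}{y^2}\,dy
=c\int_{1/\ell}^ua(v)\,dv\ge c'u\pi(u).
\]
Negative $x$ is treated in the same way. This proves (iii) and the lower bound in
(ii). Finally, $f$ is unimodal and its support is unbounded on each side that has
jumps. So $f$ is bounded away from zero on compact subsets of the interior of its
support, as used in Section \ref{sec:eff}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, J.~L. Teugels, \emph{Regular
Variation}, Cambridge University Press, 1987.
\bibitem{Burk} D.~L. Burkholder, Distribution function inequalities for
martingales, \emph{Ann. Probab.} 1 (1973).
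\bibitem{CS} S. Compton, T. Schramm, Algorithms for adaptive and heteroskedastic
linear regression at the computational threshold, arXiv:2608.18402.
\bibitem{CV} S. Compton, G. Valiant, Attainability of two-point testing rates for
finite-sample location estimation, arXiv preprint, 2025.
\bibitem{DKW} F.~C. Drost, C.~A.~J. Klaassen, B.~J.~M. Werker, Adaptive estimation
in time-series models, \emph{Ann. Statist.} 25 (1997).
\bibitem{FKR} P.~D. Feigin, M.~F. Kratz, S.~I. Resnick, Parameter estimation for
moving averages with positive innovations, \emph{Ann. Appl. Probab.} 6 (1996).
\bibitem{FR} P.~D. Feigin, S.~I. Resnick, Limit distributions for linear
programming time series estimators, \emph{Stochastic Process. Appl.} 51 (1994).
\bibitem{FM} A. Feuerverger, P. McDunnough, On the efficiency of empirical
characteristic function procedures, \emph{J. Roy. Statist. Soc. B} 43 (1981).
\bibitem{Ger} L. Gerencs\'er, On a class of mixing processes, \emph{Stochastics}
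26 (1989).
\bibitem{GM1} L. Gerencs\'er, M. M\'anfay, Identification of finite dimensional
L\'evy systems in financial mathematics, arXiv:1302.5221.
\bibitem{GM2} L. Gerencs\'er, M. M\'anfay, Identification of finite dimensional
linear systems driven by L\'evy processes, arXiv:1308.1211.
\bibitem{IH} I.~A. Ibragimov, R.~Z. Has'minskii, \emph{Statistical Estimation:
Asymptotic Theory}, Springer, 1981.
\bibitem{KLS} Yu.~M. Kabanov, R.~Sh. Liptser, A.~N. Shiryaev, On the variation
distance for probability measures defined on a filtered space, \emph{Probab.
Theory Related Fields} 71 (1986).
\bibitem{Kreiss} J.-P. Kreiss, On adaptive estimation in stationary ARMA
processes, \emph{Ann. Statist.} 15 (1987).
\bibitem{Ling} S. Ling, Self-weighted least absolute deviation estimation for
infinite variance autoregressive models, \emph{J. Roy. Statist. Soc. B} 67 (2005).
\bibitem{MH} S. Mallat, W.~L. Hwang, Singularity detection and processing with
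wavelets, \emph{IEEE Trans. Inform. Theory} 38 (1992).
\bibitem{Petrov} V.~V. Petrov, \emph{Limit Theorems of Probability Theory}, Oxford
University Press, 1995.
\bibitem{PW} K. Podg\'orski, J. Wallin, Maximizing leave-one-out likelihood for
the location parameter of unbounded densities, \emph{Ann. Inst. Statist. Math.} 67
(2015).
\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible
Distributions}, Cambridge University Press, 1999.
\bibitem{SY} K. Sato, M. Yamazato, On distribution functions of class $L$,
\emph{Z. Wahrsch. Verw. Gebiete} 43 (1978).
\bibitem{Stone} C.~J. Stone, Adaptive maximum likelihood estimators of a location
parameter, \emph{Ann. Statist.} 3 (1975).
\bibitem{Trabs} M. Trabs, Calibration of self-decomposable L\'evy models,
\emph{Bernoulli} 20 (2014).
\bibitem{Wood} M. Woodroofe, Maximum likelihood estimation of a translation
parameter of a truncated distribution, \emph{Ann. Math. Statist.} 43 (1972).
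\bibitem{Wu} W.~B. Wu, Nonlinear system theory: another look at dependence,
\emph{Proc. Natl. Acad. Sci. USA} 102 (2005).
\end{thebibliography}
\end{document}
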